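# Escape rates of the expanding extragradient method for variational inequalities without solutions

Claude

*Autonomous unpublished manuscript*

**Abstract.** The extragradient method of Chen, Wang and Wang signals that a monotone variational inequality has no solution by sending its iterates to infinity. We ask how fast they go. For unconstrained problems whose Lipschitz constant is small enough that unit steps are accepted, and whose residual is bounded away from zero, the distance from the initial point grows at least like $\sqrt k$ and at most like $k$. For affine problems of rank one in this class, we prove that it is asymptotic to an explicit constant times $k^{2/3}$, for almost every initial point in a strip around the set of least residual. Every exponent in $[1/2,1]$ occurs on a dense subset of the same strip. The rank-one results also hold for the proximal method of Solodov and Svaiter.

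**MSC:** 65K15; 47H05; 37E10

**Keywords:** variational inequalities; extragradient method; Haugazeau projection; infeasibility; Boole transformation

## 1 Introduction

Let $\mathcal H$ be a real Hilbert space and let $F:\mathcal H\to\mathcal H$ be monotone and continuous. The unconstrained variational inequality asks for a point $x^*$ such that

$$\langle F(x^*),x-x^*\rangle\ge0,\quad\forall x\in\mathcal H, \tag{1.1}$$

that is, for a zero of $F$.

Chen, Wang and Wang [1], following [2], solve variational inequalities by combining an extragradient search with the projection step of Haugazeau [3] and of Solodov and Svaiter [4]. The distances $R_k=\|x^k-x^0\|$ then have the expansion property

$$R_{k+1}^2\ge R_k^2+\|x^{k+1}-x^k\|^2, \tag{1.2}$$

and the absence of solutions is recognized by $R_k\to\infty$. The same alternative appears in [4, 5]; see [6] for a survey of such methods. The cost of this test depends on the speed of divergence.

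For the plain iterates of a nonexpansive mapping, Pazy [7] proved that $R_k/k$ tends to the infimal displacement. This linear law underlies infeasibility detection in splitting methods [8, 9]. For the expanding methods we know of no estimate beyond the lower bound of order $\sqrt k$ that is implicit in (1.2).

In this paper we show that the linear law survives only as an upper bound. Put $\delta=\inf_x\|F(x)\|$, and suppose that $F$ has no zero and has Lipschitz constant $L\le1-\sigma$, where $\sigma$ is the line search parameter. Then

$$\delta\sqrt{(1-L^2)k}\le R_k\le(\delta+o(1))k .$$

Our main result concerns the simplest nonconstant problem without a solution,

$$F(s,w)=(-\delta,\lambda w),\qquad (s,w)\in\mathbb R^2,\quad\delta>0,\quad 0<\lambda\le1-\sigma. \tag{1.3}$$

For almost every $x^0$ in a strip around the axis $w=0$, we prove that

$$\lim_{k\to\infty}\frac{R_k}{k^{2/3}}=\delta\left(\frac{2(4-\lambda)}{\pi(2-\lambda)\sqrt{1-\lambda}}\right)^{2/3}.$$

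For an arbitrary $x^0$, the same law holds after almost every small displacement of one late iterate. Yet every exponent in $[1/2,1]$ occurs for a dense set of initial points in the strip. Thus both general bounds have the right order, and neither is typical there.

The reason is that the rescaled coordinate $w$ nearly follows a generalized Boole transformation. The iterates gain distance mainly by passing within $O(R_k^{-1/2})$ of the axis. Each passage gains an amount of order one, and passages have frequency of order $R_k^{-1/2}$.

The Boole transformations and their invariant Cauchy laws are classical [10, 11]. One of them also describes the Polyak step with an underestimated optimal value [12]. Our proof adapts the variation inequality of Lasota and Yorke [13] and Dolgopyat's standard pairs [14]. The usual averaging theorems do not apply directly, because the drift here comes from a shrinking window in which the iteration is far from its limiting map.

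Section 2 collects the facts that we quote. Section 3 proves the general bounds, the two-thirds law, and the result on exceptional initial points.

## 2 Preliminaries

We write $P_K$ for the projection onto a nonempty closed convex set $K\subset\mathcal H$.

**Lemma 2.1** *The following statements hold.*

(i) *For $x\in\mathcal H$ and $y\in K$, one has $\langle x-P_Kx,y-P_Kx\rangle\le0$. Hence $\|y-P_Kx\|^2+\|P_Kx-x\|^2\le\|y-x\|^2$.*

(ii) [15] *If $K$ is bounded and $F$ is monotone and continuous, then some $\bar x\in K$ satisfies $\langle F(\bar x),y-\bar x\rangle\ge0$ for all $y\in K$.*

**Definition 2.1** Let $0<\lambda<1$ and $\alpha=1-\lambda$. The generalized Boole transformation is $B(u)=\alpha u-\lambda/u$. We denote by $b$ the same map in the coordinate $\theta=\arctan u$ on the circle $\mathbb R/\pi\mathbb Z$, and put $m=\max\{\alpha,\lambda\}<1$.

**Lemma 2.2** *The map $b$ is a smooth double covering with $b'\ge1/m$, and it preserves Lebesgue measure. Let $\xi_1,\dots,\xi_{2^n}$ be the points of $b^{-n}(0)$, and put $c_i=1/(b^n)'(\xi_i)$. Then:*

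(i) *the points $b^j(\xi_i)$, $0\le j<n$, differ from $0$ and $\pi/2$;*

(ii) *$\sum_ic_i=1$, $c_i\le m^n$, and the $\xi_i$ are $\pi m^n$-dense;*

(iii) *there are numbers $D_n\to0$ such that every $f$ of bounded variation on $[-\pi/2,\pi/2]$ satisfies*

$$\Big|\sum_ic_if(\xi_i)-\frac1\pi\int f\Big|\le D_n\operatorname{var}f.$$

*Proof* Since $1+B(u)^2=(1+u^2)(\alpha^2u^2+\lambda^2)/u^2$, we have

$$\frac1{b'}=\frac{\alpha^2u^2+\lambda^2}{\alpha u^2+\lambda}\le m.$$

The two $B$-preimages of a point have product $-\lambda/\alpha$, and the corresponding values of $1/b'$ add up to $1$. This gives the invariance and (ii). Statement (i) holds because $b(0)=b(\pi/2)=\pi/2$.

For a smooth expanding circle map preserving Lebesgue measure, the iterates of the transfer operator applied to a continuous function converge uniformly to its mean [16, Chapter 2]. So the measures with masses $c_i$ at $\xi_i$ converge weakly to the uniform law. That law has no atoms, so the distribution functions converge uniformly. Integration by parts gives (iii). □

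## 3 Main results

For problem (1.1), the method of [1] reads as follows.

**Algorithm 3.1** Choose $\sigma,\gamma\in(0,1)$ and $x^0\in\mathcal H$.

Step 1: If $F(x^k)=0$, stop. Otherwise put $y^k=x^k-\eta_kF(x^k)$, where $\eta_k$ is the largest of $1,\gamma,\gamma^2,\dots$ for which

$$\langle F(y^k),F(x^k)\rangle\ge\sigma\|F(x^k)\|^2.$$

Step 2: Put $x^{k+1}=P_{H_k^1\cap H_k^2}(x^0)$, where

$$H_k^1=\{x\mid\langle x-y^k,F(y^k)\rangle\le0\},\qquad H_k^2=\{x\mid\langle x-x^k,x^0-x^k\rangle\le0\}.$$

If $F$ is $L$-Lipschitz with $L\le1-\sigma$, then $\eta_k=1$ for all $k$. Any Lipschitz mapping can be rescaled to meet this condition. The next proof uses a truncation to a ball, a device that goes back to [4].

**Theorem 3.1** *Let $F$ be monotone and $L$-Lipschitz with $L\le1-\sigma$, and suppose that $F$ has no zero. Put $\delta=\inf_x\|F(x)\|$. Then Algorithm 3.1 is well defined, and*

$$R_k\ge\delta\sqrt{(1-L^2)k},\qquad\limsup_{k\to\infty}\frac{R_k}k\le\delta.$$

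*Proof* Suppose $x^0,\dots,x^k$ are defined. Put $M_k=\max_{j\le k}\|y^j-x^0\|$, and let $\bar x$ be given by Lemma 2.1(ii) for the ball with center $x^0$ and radius $M_k$. By monotonicity, $\bar x\in H_j^1$ for $j\le k$. Induction with Lemma 2.1(i) gives $\bar x\in H_j^2$ for $j\le k$. Hence $x^{k+1}$ is defined, and

$$\|x^{k+1}-\bar x\|^2\le M_k^2-R_{k+1}^2. \tag{3.1}$$

From $\|F(y^k)-F(x^k)\|\le L\|F(x^k)\|$ we get

$$2\langle F(y^k),F(x^k)\rangle\ge\|F(y^k)\|^2+(1-L^2)\|F(x^k)\|^2\ge2\sqrt{1-L^2}\,\|F(y^k)\|\,\|F(x^k)\|.$$

So $\operatorname{dist}(x^k,H_k^1)\ge\delta\sqrt{1-L^2}$, and (1.2) gives the lower bound.

Since $F(\bar x)\neq0$, the point $\bar x$ lies on the boundary of the ball, and $F(\bar x)$ is a positive multiple of $x^0-\bar x$. Monotonicity between $\bar x$ and $x^0$ then gives $\|F(\bar x)\|\le\|F(x^0)\|$. Writing $x=x^{k+1}$ and $R=R_{k+1}$, we obtain from (3.1)

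$$\|F(x)\|\le\|F(x^0)\|+L\sqrt{M_k^2-R^2}.$$

Fix any $\hat x$ and put $c=\|\hat x-x^0\|$. Monotonicity between $x$ and $\hat x$ yields

$$\|y^{k+1}-x^0\|^2\le R^2+2\|F(\hat x)\|(R+c)+2c\|F(x)\|+\|F(x)\|^2.$$

As $L<1$, the last two terms add up to at most $M_k^2-R^2$ plus a constant independent of $k$. Therefore

$$M_{k+1}^2\le M_k^2+2\|F(\hat x)\|M_k+C,$$

and so $\limsup M_k/k\le\|F(\hat x)\|$. Since $R_{k+1}\le M_k$ and $\hat x$ is arbitrary, the upper bound follows. □

From now on $F$ is given by (1.3). This covers every monotone affine mapping without zeros whose linear part has rank one and norm at most $1-\sigma$. Indeed, such a mapping has the form $\lambda\langle x,e\rangle e+c$ with $\|e\|=1$ and $c\notin\mathbb Re$, and the iterates stay in the plane $x^0+\operatorname{span}\{e,c\}$.

We treat at the same time the *proximal variant*, in which $y^k=x^k-F(x^k)$ and $F(y^k)$ is replaced by $x^k-y^k$ in $H_k^1$. This is Haugazeau's iteration for $I-F$. It is also the exact method of [4], with unit parameter, for the operator $(s,w)\mapsto(-\delta,\lambda w/\alpha)$. Put

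$$\chi=\begin{cases}\alpha&\text{for Algorithm 3.1},\\ 1&\text{for the proximal variant},\end{cases}\qquad\mu=\chi\lambda,\qquad\kappa=(\mu\lambda)^{-1/2}.$$

By scaling we may take $\delta=1$. For $x^k=(s,w)$, both methods then have

$$H_k^1=\{(s',w')\mid s'-s-\mu w(w'-w)\ge1+\mu\lambda w^2\}. \tag{3.2}$$

After a translation along the axis, write

$$x^0=(0,\kappa a),\qquad x^k=(t_k/\mu,\kappa u_k).$$

We call $(t,u,a)$ the state. A prime on a state variable denotes its value after one step, and $\Delta$ denotes an increment. The quantity $\rho=(t^2+\chi(u-a)^2)^{1/2}$ equals $\mu R_k$. By (3.2), $\operatorname{dist}(x^k,H^1_k)=(1+u^2)/\sqrt{1+\chi u^2}\ge1$. Hence

$$\rho'^2\ge\rho^2+\mu^2. \tag{3.3}$$

**Lemma 3.1** *Let $t>0$, and put*

$$z=(t+1)u-a,\qquad Q=z^2-\lambda(1+u^2)\big(t-\chi u(u-a)\big).$$

*If $Q\le0$, the step is of type I:*

$$\Delta t=\frac{\mu(1+u^2)-\chi u(u-a)-\chi tu^2}{1+\chi u^2},\qquad u'=a-t'u. \tag{3.4}$$

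*If $Q\ge0$, it is of type II:*

$$u'=u-\frac{\lambda t(1+u^2)}z,\qquad\Delta t=\frac{\chi(u-u')(u-a)}t. \tag{3.5}$$

*The first step, from $t=0$ and $u=a$, is also given by (3.4).*

*Proof* Put $X=(t,\sqrt\chi(u-a))$ and $\mathbf n=(1,-\sqrt\chi u)$. Then $X'$ is the point of least norm satisfying

$$\langle X'-X,\mathbf n\rangle\ge\mu(1+u^2),\qquad\langle X'-X,X\rangle\ge0.$$

The foot of the perpendicular from the origin to the first boundary line is given by (3.4). This settles the first step, where $X=0$.

Since $\|X\|^2\|\mathbf n\|^2-\langle X,\mathbf n\rangle^2=\chi z^2$, this foot satisfies the second constraint exactly when $Q\le0$. In that case $\langle X,\mathbf n\rangle\ge0$, so the foot is the point of least norm in the first half-plane, and it equals $X'$.

If $z=0$, then $Q<0$. So for $Q>0$ the two boundary lines meet, and the point of least norm in each half-plane violates the other constraint. Both constraints are therefore active, which gives (3.5). For $Q=0$ the foot lies on both lines. □

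Fix $A\ge1$, write $\tau=\sqrt t$, and consider the region

$$\Omega=\{(t,u,a)\mid t>0,\ \rho\ge\rho_*,\ |a|\le A,\ |u|\le A\tau\}.$$

The threshold $\rho_*$ is taken sufficiently large, after the other constants that enter Lemmas 3.2–3.4. On $\Omega$ we have $\rho=t+O(1)$. Unless indicated otherwise, $C$ and the constants in $O(\cdot)$ depend only on $\lambda,\chi,A$. The terms $o(1)$ tend to zero uniformly as $t\to\infty$.

The progress of the method is described by the positive Lipschitz function

$$\varphi(v)=\begin{cases}\chi\Big(\lambda-\dfrac{\alpha v^2}{1+\alpha}\Big),&v^2\le\lambda,\\[2mm] \dfrac{\chi\lambda^2}{(1+\alpha)v^2},&v^2\ge\lambda,\end{cases}\qquad\quad\int_{\mathbb R}\varphi=\frac43\,\chi\lambda^{3/2}\,\frac{3+\alpha}{1+\alpha}. \tag{3.6}$$

**Lemma 3.2** *The following statements hold on $\Omega$.*

(i) *A step of type I has $\tau|u|\le\sqrt\lambda+o(1)$, and*
$$\Delta t=\mu-\chi tu^2+O(1/\tau),\qquad u'=-tu+O(1).$$

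(ii) *A step of type II has $\tau|u|\ge\sqrt\lambda-o(1)$, and*
$$u'=B(u)+O\big(1/(tu^2)+|u|/t\big).$$

(iii) *$\Delta t=O(1)$, and $\Omega$ is invariant.*

(iv) *Let $\tilde t=t+\dfrac\chi t\Big(\dfrac{u^2}{1+\alpha}-au\Big)$. Then $\tilde t=t+O(1)$, and*
$$\Delta(\tilde t^{\,3/2})=\big(\tfrac32+o(1)\big)\,\tau\varphi(\tau u)+o(1).$$

*Proof* If $|u|\ge1/\tau$, then $z=tu(1+O(1/\tau))$ and

$$Q\ge t^2u^2(1-o(1))-\lambda(1+u^2)(t+A^2)>0.$$

If $|u|\le1/\tau$, then $Q=t(tu^2-\lambda)+O(\tau)$. This locates the two types. The expansions in (i) follow from (3.4). That in (ii) follows from (3.5) and $t/z=1/u+O((1+|u|)/(tu^2))$.

Since $|B(u)|\le\max\{\alpha|u|,\lambda/|u|\}$, both types satisfy

$$|u'|\le\big(\max\{\alpha A,\sqrt\lambda\}+o(1)\big)\tau.$$

Hence $\Delta t=O(1)$ and $|u'|\le A\tau'$. With (3.3), this proves (iii).

For type I, statement (i) gives

$$\Delta\tilde t=\mu-\chi tu^2+\frac{\chi tu^2}{1+\alpha}+O(1/\tau)=(1+o(1))\varphi(\tau u).$$

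For type II, the terms containing $a$ cancel, and (3.5) and (ii) give

$$t\,\Delta\tilde t=\frac{\chi(u-u')(\alpha u-u')}{1+\alpha}+O(1)=(1+o(1))\frac{\chi\lambda^2}{(1+\alpha)u^2}+O(1).$$

Finally, $\Delta(\tilde t^{\,3/2})=(\frac32+o(1))\tau\Delta\tilde t$. This proves (iv). □

It remains to average $\tau\varphi(\tau u)$ along orbits. For this we follow curves of states, parametrized by $\theta=\arctan u$. A dot denotes $d/d\theta$.

**Definition 3.1** A smooth curve $\theta\mapsto(t(\theta),\tan\theta,a(\theta))\in\Omega$, defined on a nondegenerate compact interval $J\subset(-\pi/2,\pi/2)$, is *admissible* if

$$|\dot a|+|\dot t|/\tau\le K_1,\qquad|\ddot a|+|\ddot t|/\tau\le K_2\tau. \tag{3.7}$$

Along such a curve $\tau$ varies by at most $\pi K_1/2$. In the next proof, the terms $o(1)$ may depend on $K_1,K_2$, but the constants in $O(\cdot)$ do not.

**Lemma 3.3** *There are $K_1,K_2\ge1$ such that every admissible curve splits into at most three arcs, each of a single type and each mapped diffeomorphically onto an admissible curve. The derivative $G=d\theta/d\theta'$ satisfies $|G|\le m+o(1)$. Moreover:*

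(i) *on an arc of type II, the map $\theta\mapsto\theta'$ differs from $b$ by $o(1)$ in the $C^2$ norm;*

(ii) *on an arc of type I, $\dot u'=-t(1+o(1))$, $\ddot u'=o(t)$ and $G=(1+u'^2)/\dot u'$.*

*Proof* At a zero of $Q$ we have $\tau|u|=\sqrt\lambda+o(1)$. There $z=tu(1+o(1))$ and $\dot z=t(1+o(1))$, while the second term of $Q$ has derivative $o(t)$. Thus $\dot Q=2t^2u(1+o(1))$ has the sign of $u$. Also $Q<0$ when $u=0$. So $Q$ has at most one zero on each side of $u=0$, and there are at most three arcs.

Say that a function has *order* $r$ if its $j$th derivative is $O(\tau^{r+j})$ for $j=0,1,2$. Orders add under multiplication. By (3.7), the functions $t$, $1/t$ and $a$ have orders $2$, $-2$ and $0$.

*Type II.* Put $\beta=1/t$. By (3.5), $\tan\theta'=E_1/(E_2\cos\theta)$, where

$$\begin{aligned}E_1&=(\alpha+\beta)\sin^2\theta-\beta a\sin\theta\cos\theta-\lambda\cos^2\theta,\\ E_2&=(1+\beta)\sin\theta-\beta a\cos\theta.\end{aligned} \tag{3.8}$$

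For $\beta=0$, the numerator and denominator have no common zero. Hence $\theta'$ is a smooth circle-valued function of $(\theta,\beta,\beta a)$ for small $\beta$ and $\beta a$, and it equals $b(\theta)$ when these vanish. By (3.7), $\beta$, $\beta a$ and their first two derivatives are $o(1)$. This proves (i), and gives $|G|\le m+o(1)$ and $\dot G=O(1)$. It follows that $u$ and $u'$ have order $1$. By (3.5), $\Delta t$ has order $0$.

*Type I.* Here $u$ has order $-1$, so $\Delta t$ has order $0$ by (3.4). Differentiating $u'=a-t'u$ twice and using (3.7) gives (ii). Since $u'^2\le(\lambda+o(1))t$, we obtain

$$|G|\le\lambda+o(1),\qquad\dot G=2u'-\frac{(1+u'^2)\ddot u'}{(\dot u')^2}=O(\tau).$$

In both cases, $\Delta t$ has order $0$ and $\dot G=O(\tau)$. We have $a'=a$, $t'=t+\Delta t$, and

$$\frac d{d\theta'}=G\frac d{d\theta},\qquad\frac{d^2}{d\theta'^2}=G^2\frac{d^2}{d\theta^2}+G\dot G\frac d{d\theta}.$$

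So the image satisfies (3.7) with $K_1$ and $K_2$ replaced by

$$(m+o(1))(K_1+C)\quad\text{and}\quad(m+o(1))^2(K_2+C)+C(K_1+C).$$

Choose $K_1$, then $K_2$, and then $\rho_*$ sufficiently large. □

We now fix $K_1,K_2$. Equip an admissible curve with a positive $C^1$ density $f$ on $J$, extended by zero, and write $\|f\|=\int f\,d\theta$. The images of its arcs, with the transported densities $|G|f$, are its *first descendants*. Repeating this defines the $n$th descendants, whose total mass is $\|f\|$.

For $\varepsilon\in(0,1)$, put

$$\omega(\theta)=\cos^\varepsilon\theta,\qquad V(f)=\operatorname{var}(\omega f),$$

where the variation includes the two end jumps. Then $\sup\omega f\le V(f)/2$ and $\|f\|\le V(f)\int_J\omega^{-1}$. The weight makes the cuts at $Q=0$ inexpensive.

**Lemma 3.4** *There are $\varepsilon,q\in(0,1)$ and $C$ such that the sum of $V$ over the $n$th descendants is at most $q^nV(f)+C\|f\|$.*

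*Proof* One step multiplies $\omega f$ by $g=|G|(\cos\theta'/\cos\theta)^\varepsilon$. We claim that, for a small fixed $\varepsilon$,

$$g\le q_0<1,\qquad|\dot g|\le C|\theta|^{\varepsilon-1},\qquad g=o(1)\text{ on both sides of each zero of }Q. \tag{3.9}$$

For type II, (3.8) gives

$$\frac{\cos\theta'}{\cos\theta}=\frac{|E_2|}{(E_1^2+E_2^2\cos^2\theta)^{1/2}}.$$

The denominator is bounded away from zero and has a bounded derivative. Also $E_2=(1+o(1))\sin\theta$ and $\dot E_2=O(1)$. Thus $g\le(m+o(1))(C|\theta|)^\varepsilon$, with $C$ independent of $\varepsilon$, and $\dot g=O(|\theta|^{\varepsilon-1})$. This gives (3.9) for small $\varepsilon$.

For type I,

$$g=(1+u'^2)^{1-\varepsilon/2}(1+u^2)^{\varepsilon/2}/|\dot u'|.$$

By Lemma 3.3(ii), $g=O(\tau^{-\varepsilon})$ and $\dot g=O(\tau^{1-\varepsilon})$. As $|\theta|\le1/\tau$, (3.9) holds again.

Variation is unchanged by a monotone change of variable. For any $r>0$, the sum of $V$ over the first descendants is therefore at most

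$$q_0V(f)+C\int|\theta|^{\varepsilon-1}\omega f\,d\theta+o(1)\sup\omega f\le\big(q_0+Cr^\varepsilon+o(1)\big)V(f)+Cr^{\varepsilon-1}\|f\|.$$

Take $r$ small and iterate. □

The next lemma controls the density pointwise near $\theta=0$. An estimate in $L^1$ would not suffice, since $\tau\varphi(\tau u)$ concentrates there.

**Lemma 3.5** *For every $\zeta>0$ there are $n$, $r$ and $t_0$ with the following property. If $t\ge t_0$ on an admissible curve with density $f$, then the sum $f_n$ of the densities of its $n$th descendants satisfies*

$$\big|f_n(\theta)-\|f\|/\pi\big|\le\zeta V(f)\quad\text{for almost every }\theta\in[-r,r].$$

*Proof* Cut the curve at $\theta=\pm(\pi/2-r_0)$. The sum of $V$ over the parts is at most $3V(f)$. The outer parts have mass at most $Cr_0^{1-\varepsilon}V(f)$. By Lemma 3.4, they contribute at most $C(q^n+r_0^{1-\varepsilon})V(f)$ to $f_n$ on $[-1,1]$.

The density on the central part has ordinary variation at most $C(r_0)V(f)$. Choosing $r_0$ first, it is therefore enough to prove the assertion with $\operatorname{var}f$ in place of $V(f)$, for every sufficiently large $n$. Fix such an $n$.

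There are at most $3^n$ descendants. Consider an orbit that ends in $[-1,1]$ and includes a step of type I. Steps of type II satisfy $|u|\le C(1+|u'|)$. Hence the last step of type I has $|u'|\le C(n)$, and so $G=o(1)$ at that step. All other steps have $|G|\le1$. Such orbits contribute $o(1)\sup f$ to $f_n$.

For the remaining orbits, use the points $\xi_i$ of Lemma 2.2. Given $\zeta'>0$, choose small disjoint closed intervals $U_i$ centered at $\xi_i$ such that:

- $b^j(U_i)$ avoids $0$ and $\pi/2$ for $0\le j<n$;
- $b^n(U_i)$ is a short arc;
- $|c_i(b^n)'-1|\le\zeta'$ on $U_i$.

Choose $r<1$ so that $b^{-n}([-2r,2r])\subset\bigcup_iU_i$.

For large $t_0$, Lemma 3.3(i) has two consequences. First, an orbit with only type II steps that ends in $[-r,r]$ starts in some $U_i$. Second, the part of the curve over $U_i$ makes only type II steps, and its $n$-step map is injective and $C^1$-close to $b^n$. If $U_i\subset J$, the image of this part contains $[-r,r]$.

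Thus, at a given $\theta\in[-r,r]$, the interval $U_i$ contributes $c_i(1+O(\zeta'))f(\xi_i^*)$ for some $\xi_i^*\in U_i$. When there is no preimage over $U_i$, we take $\xi_i^*\in U_i\setminus J$, where $f=0$. Since the $U_i$ are disjoint, Lemma 2.2 gives

$$\big|f_n(\theta)-\|f\|/\pi\big|\le\big(m^n+D_n+O(\zeta')+o(1)\big)\operatorname{var}f,$$

as required. □

**Lemma 3.6** *For almost every point of an admissible curve,*

$$\lim_{k\to\infty}\frac{t_k^{3/2}}k=\frac3{2\pi}\int_{\mathbb R}\varphi.$$

*Proof* Give $J$ the uniform probability measure. In this proof, constants may depend on the curve. Put

$$Z_k=\tau_k\varphi(\tau_ku_k),\qquad c_*=\frac1\pi\int\varphi.$$

By Lemma 3.2(iv), it suffices to prove that $N^{-1}\sum_{k\le N}Z_k\to c_*$ almost surely. By (3.3) and Lemma 3.2(iii), we have $C^{-1}\sqrt k\le t_k\le Ck$ uniformly for $k\ge1$.

Let $\mathcal F_j$ be generated by the subintervals of $J$ corresponding to the $j$th descendants. On an atom whose descendant has density $f$, put $\mathcal V_j=V(f)/\|f\|$. Lemma 3.4 gives $\mathbb E\mathcal V_j\le C$.

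Fix $\zeta>0$ and take $n,r$ from Lemma 3.5. Consider an atom of $\mathcal F_{k-n}$ with density $f$, and let $\bar\tau$ be any value of $\tau_{k-n}$ on it. On this atom $\tau_k/\bar\tau=1+o(1)$ as $k\to\infty$. Since $\varphi(cv)/\varphi(v)\to1$ uniformly as $c\to1$, the integral of $Z_k$ over the atom is

$$(1+o(1))\int\bar\tau\varphi(\bar\tau\tan\theta)f_n(\theta)\,d\theta.$$

The kernel $\bar\tau\varphi(\bar\tau\tan\theta)$ is uniformly $o(1)$ for $|\theta|>r$, and its integral over $[-r,r]$ tends to $\int\varphi$. For large $k$, Lemma 3.5 therefore shows that the displayed expression is $c_*\|f\|+O(\zeta)V(f)$. Summing over atoms and applying Lemma 3.4, we obtain

$$\big|\mathbb E(Z_k\mid\mathcal F_j)-c_*\big|\le C\zeta\big(1+q^{k-n-j}\mathcal V_j\big),\qquad j\le k-n, \tag{3.10}$$

with $C$ independent of $\zeta$.

Put $\ell_k=\lfloor k^{1/4}\rfloor$. The series $\sum_kq^{\ell_k}\mathcal V_{k-\ell_k}$ has finite expectation, so its terms tend to zero almost surely. Since $\zeta$ is arbitrary, (3.10) implies

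$$\mathbb E(Z_k\mid\mathcal F_{k-\ell_k})\to c_*\quad\text{almost surely}. \tag{3.11}$$

On each atom of $\mathcal F_k$, the variable $Z_k$ is a Lipschitz function of $\theta_k$, with constant $O(\tau_k^4)=O(k^2)$. On an atom of $\mathcal F_{k+\ell_k}$, the oscillation of $\theta_k$ is exponentially small in $\ell_k$, by Lemma 3.3. Hence

$$Z_k-\mathbb E(Z_k\mid\mathcal F_{k+\ell_k})\to0\quad\text{uniformly}. \tag{3.12}$$

Let $Y_k=\mathbb E(Z_k\mid\mathcal F_{k+\ell_k})-\mathbb E(Z_k\mid\mathcal F_{k-\ell_k})$. Taking $j=0$ in (3.10) gives $\mathbb EZ_k\le C$. As $0\le Z_k\le C\sqrt k$, we have

$$\mathbb EY_k^2\le\mathbb EZ_k^2\le C\sqrt k.$$

For $j,k\le N$ with $|j-k|\ge2\ell_N$, the variables $Y_j$ and $Y_k$ are orthogonal. Therefore

$$\mathbb E\Big(\frac1N\sum_{k\le N}Y_k\Big)^2\le CN^{-1/4}.$$

This is summable along $N=i^5$. By (3.11) and (3.12), the averages of $Z_k$ converge almost surely to $c_*$ along that subsequence. Since $Z_k\ge0$ and $(i+1)^5/i^5\to1$, they converge along all $N$. □

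We can now prove the main result.

**Theorem 3.2** *Let $F$ be given by (1.3), and write $x^0=(s^0,w^0)$. Take $\chi=1-\lambda$ for Algorithm 3.1 and $\chi=1$ for its proximal variant.*

(i) *There is $w_*>0$ such that, for every $s^0$ and almost every $w^0\in(-w_*,w_*)$,*

$$\lim_{k\to\infty}\frac{\|x^k-x^0\|}{k^{2/3}}=\delta\left(\frac{2(4-\lambda)}{\pi(2-\lambda)\sqrt\chi}\right)^{2/3}. \tag{3.13}$$

(ii) *For every $x^0\in\mathbb R^2$ and every sufficiently large $j$, the iterate $x^j$ has a neighborhood with the following property. If $x^j$ is replaced by almost any point of this neighborhood, and the iteration is continued with the same $x^0$, then (3.13) holds.*

*Proof* For $\delta=1$ we have $R_k=t_k/\mu+O(1)$ on $\Omega$. By (3.6), the limit in Lemma 3.6 is then equivalent to (3.13). It remains to produce admissible curves.

(i) For $a=0$, the orbit is $t_k=\mu k$, $u_k=0$, and $Q<0$ for $k\ge1$. So for fixed $k$ and small $|a|$, the first $k$ steps are given by (3.4). The functions $t_k(a)$ and $u_k(a)$ are then smooth, the first even and the second odd. Put

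$$d_k=\frac{du_k}{da}(0),\qquad e_k=\frac{d^2t_k}{da^2}(0).$$

By (3.4), $d_0=1$ and $d_{k+1}=1-\mu(k+1)d_k$. Hence

$$d_k=(-\mu)^kk!\sum_{j=0}^k\frac{(-1/\mu)^j}{j!}\sim(-\mu)^kk!\,\exp(-1/\mu).$$

Formula (3.4) also gives $|e_{k+1}-e_k|\le C(k+1)(1+d_k^2)$. Since $|d_{k+1}/d_k|\sim\mu k$, it follows that $e_k=o(d_k^2)$.

For large $k$, we may thus parametrize the curve $a\mapsto(t_k(a),u_k(a),a)$ by $\theta$ near $a=0$. At $a=0$,

$$\dot a=1/d_k,\qquad\ddot a=0,\qquad\dot t=0,\qquad\ddot t=e_k/d_k^2.$$

Take $A=1$, and fix $k$ so large that $\mu k>\rho_*$ and (3.7) holds strictly at $a=0$. The curve is then admissible on some interval $|a|\le a_*$, on which $a\mapsto\theta$ is a diffeomorphism. Lemma 3.6 proves (i), with $w_*=\delta\kappa a_*$.

(ii) Again take $\delta=1$ and $s^0=0$. Write $x^i=(s^i,w^i)$, and put $h=1+\max_{i<j}s^i$. By (3.2), the point $(h,0)$ lies in $H_i^1$ for all $i<j$. By induction it lies in $H_i^2$ for $i\le j$; in particular, the iteration is well defined. Since $R_j\ge h-1$, Lemma 2.1(i) gives

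$$\|x^j-(h,0)\|^2\le h^2+(w^0)^2-R_j^2\le2h+(w^0)^2.$$

As $R_j\to\infty$, we have $h\to\infty$, $s^j=h+O(\sqrt h)$ and $w^j=O(\sqrt h)$. For a suitable $A$, all sufficiently late states therefore lie in the interior of $\Omega$. Segments in $\Omega$ on which $t$ and $a$ are constant are admissible. Lemma 3.6 and Fubini's theorem prove (ii). □

The exceptional null set in Theorem 3.2(i) contains every exponent allowed by Theorem 3.1.

**Theorem 3.3** *In the setting of Theorem 3.2(i), for each $\nu\in(1/2,1]$, the values of $w^0$ for which $R_k\sim\delta k^\nu$ are dense in $(-w_*,w_*)$. So are the values for which $R_k/\sqrt k$ stays between two positive constants.*

*Proof* Take any subarc of the admissible curve constructed in the proof of Theorem 3.2(i), with density $1$. By Lemma 3.4, every sufficiently late generation has a descendant with $V(f)\le C\|f\|$. Since $\|f\|\le V(f)\int_J\omega^{-1}$, this descendant has $|J|\ge r_0$, where $r_0>0$ does not depend on the generation.

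Say that a curve *covers* an interval if its range of $u$ contains that interval. For a small fixed $r>0$ and all large $t$, the following moves are available.

(a) A curve with $|J|\ge r_0$ has a subarc whose image, after finitely many steps, covers $[-r,r]$. This follows from Lemma 2.2(i), (ii) and Lemma 3.3(i).

(b) A curve covering $[-r,r]$ has a subarc with $u=O(1/t)$ whose image covers $[-1,1]$. On this subarc $\Delta t=\mu+o(1)$. This follows from Lemma 3.2(i).

(c) There is $n_0$ such that, for every $j\ge0$, a curve covering $[-1,1]$ has a subarc that makes $n_0+2j$ steps of type II and then covers $[-r,r]$. During these steps $u$ stays in a fixed compact subset of $\mathbb R\setminus\{0\}$, and $\Delta t=O(1/t)$.

To see (c), note that $p=\sqrt{\lambda/(1+\alpha)}<1$ satisfies $B(\pm p)=\mp p$. As $b$ is expanding, a small closed interval $I$ around $p$ is mapped by $B^2$ over a neighborhood of $I$. The interior of $I$ also contains a point of $B^{-n_0}(0)$ for some $n_0$. By Lemma 3.3(i), we can return to a curve covering $I$ exactly $j$ times, and then follow that point to $0$. The bound on $\Delta t$ comes from (3.5).

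Apply (a) once. Then apply (b) at times $k_1<k_2<\cdots$, filling the gaps with (c). Each difference $k_{i+1}-k_i$ may be $1$ or any number $1+n_0+2j$. The nested compact subarcs have a common point. Put $N_k=\#\{i\mid k_i<k\}$. Since $t_k\ge C^{-1}\sqrt k$, the orbit of this point satisfies

$$t_k=(\mu+o(1))N_k+O(\sqrt k).$$

For $\nu=1$, take all differences equal to $1$. For $1/2\le\nu<1$, take $k_i=i^{1/\nu}+O(1)$. In each case $N_k\sim k^\nu$. This proves the assertion for $\nu>1/2$. For $\nu=1/2$, combine it with the lower bound from (3.3). □

**Remark 3.1** For $\lambda=1/2$ and $\sigma\le1/2$, the law for Algorithm 3.1 is

$$R_k\sim\delta\Big(\frac{14\sqrt2}{3\pi}\Big)^{2/3}k^{2/3}.$$

Whenever (3.13) holds, leaving the ball of radius $R$ around $x^0$ takes a number of iterations of order $(R/\delta)^{3/2}$. Moreover, $(x^k-x^0)/k\to0$ although $\delta>0$. So the normalized iterate used with Pazy's theorem does not detect that these problems have no solution.

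**Remark 3.2** The strip in Theorem 3.2(i) is needed only to show that the curve of initial points becomes admissible. We have not proved that (3.13) holds for almost every initial point in the whole plane without the displacement in part (ii). The typical exponent for affine problems of higher rank is also left open.
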